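\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\MC}{\mathcal{C}}
\newcommand{\MT}{\mathcal{T}}
\newcommand{\tp}{^{\top}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Volume-Preserving Safe Action Spaces\\ on the Constraint Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A safe action space lets a learning agent issue arbitrary actions without violating constraints. It does not say where those actions take the robot. We show that for the ATACOM controller of Liu et al.\ this depends decisively on the choice of tangent basis, which has no effect on safety. With the standard basis and Gaussian action noise, a velocity-controlled robot with $d$ limited joints stays, at all decision steps, in a part of the safe set whose relative volume is exponentially small in $d$, except with exponentially small probability.

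We then construct safe action spaces in which every action preserves volume. We assume driftless dynamics, smooth constraints, a compact connected safe set and ATACOM's rank condition. For velocity control with $d\ge3$ degrees of freedom, there is a memoryless construction that retains ATACOM's velocity set up to any factor $1-\varepsilon$. The least number of actions is $d$ if the constraint manifold is parallelizable and $d+1$ otherwise. If the basis is kept as a controller state, a closed-form rule retains the velocity set exactly, needs no extra action when $d\ge2$, and also covers underactuated robots. For bracket-generating systems, both constructions turn any i.i.d.\ noise whose support surrounds zero, biased or not, into uniform coverage from almost every start. For velocity control in a polytope, with linear slack dynamics, Gaussian noise and a short hold time, the closed-form rule mixes in polynomially many steps.
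\end{abstract}

\begin{IEEEkeywords}
Safe Exploration, Constraint Manifold, Divergence-Free Frames, Convex Integration
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{ robot} that learns on hardware needs two things from exploration. It must never leave the safe set, and it must see enough of that set to find the reward. Safe action spaces meet the first need. They map each action of the agent to a safe command, so that any Reinforcement Learning (RL) algorithm can be run with its usual action noise.

ATACOM~\cite{liu2021,liu2024} builds such a map from geometry. Slack variables turn the constraints into a manifold, and an action is read as a coordinate vector in an orthonormal basis of the commands tangent to it. Every such basis gives the same safety guarantee and the same set of velocities. Liu et al.~\cite{liu2024} therefore select the basis for smoothness, by aligning it with the coordinate axes. They observe that this rule fails under equality constraints, where a smooth basis need not exist, and leave that case open.

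The second need remains. Until the agent has seen a reward, it is essentially noise that drives the robot. Can a safe action space guarantee that this noise covers the safe set, without being told the distribution of the noise and without giving up speed? We show that it can, and that the basis is the design choice that matters. Under Assumption~\ref{as:main} below, our results are the following.

\begin{enumerate}
\item The standard basis fails to explore, already under velocity control. With joint limits and Gaussian noise it misses almost all of the safe set in high dimension (Theorem~\ref{th:box}). In a strongly convex safe set, bounded mean-zero noise drives the robot to the boundary exponentially fast (Proposition~\ref{pr:ball}).
\item For velocity control in dimension $d\ge2$, we construct memoryless safe action spaces in which every action preserves volume, at an arbitrarily small loss of speed. For $d\ge3$ we find the least number of actions, with any combination of equality and inequality constraints. Volume preservation costs no action beyond those required by topology (Theorem~\ref{th:main}).
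\item In such an action space, no state-independent action signal can concentrate the state distribution, and i.i.d.\ noise whose support surrounds zero yields uniform coverage (Theorem~\ref{th:cover}). For convex constraints and white noise we give an explicit rate (Theorem~\ref{th:white}).
\item We give a closed-form version in which the basis is a controller state (Theorem~\ref{th:transport}). It applies to underactuated robots as well. For velocity control in a polytope, with linear slack dynamics, Gaussian noise and a short hold time, it mixes in polynomially many steps (Theorem~\ref{th:mix}). Changing only the basis thus turns an exponential exploration cost into a polynomial one (Example~\ref{ex:gap}).
\end{enumerate}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:methods} proves the first three results and Section~\ref{sec:practical} the fourth. Extensions and limitations follow in Sections~\ref{sec:ext} and~\ref{sec:disc}.

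\section{Related Work}
\label{sec:related}
Safety layers are known to distort exploration. Krasowski et al.~\cite{krasowski} discuss how projection, replacement and masking alter the distribution of actions. Magliano et al.~\cite{magliano} make ATACOM less conservative by ignoring the constraints that an action moves away from. Our subject is the long-run distribution of states.

The standard basis of ATACOM is Rheinboldt's moving frame~\cite{rheinboldt}. Path-dependent null-space bases go back to Coleman and Sorensen~\cite{coleman}. Without the volume condition, the number of fields needed to span a regular level set follows from classical bundle theory~\cite{km}. See~\cite{ballas} for recent work on redundant frame fields.

Our memoryless construction uses convex integration, the method of Nash~\cite{nash} and Kuiper~\cite{kuiper}. In dimension two it is a variant of Kuiper's corrugation. Gromov~\cite{gromov} used the method to obtain pointwise independent divergence-free fields. On closed orientable three-manifolds, Lin~\cite{lin} obtained such fields that are orthogonal and share a common, but not prescribed, length. For robots the lengths matter, because they encode both the speed limit and the safety constraints. We control the whole Gram matrix, uniformly up to the boundary.

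The closed-form rule transports the basis by a metric connection with torsion. Ikeda and Watanabe~\cite[Ch.~V, Sec.~4]{iw} used this connection to construct diffusions with a given drift. Its geodesics are the isokinetic flows of~\cite{wojtkowski}, which have also been used for sampling~\cite{versteeg}. The connection is therefore not ours. We contribute its use as a safe action space and the coverage guarantees. On polytopes, ATACOM's velocity set is a regularized Dikin ellipsoid~\cite{kn,mv}, and our mixing proof follows the conductance method used for Dikin walks and Riemannian Hamiltonian Monte Carlo~\cite{kn,lv}. Those samplers choose their own noise, whereas an action space receives its input from the agent.

\section{Preliminaries and Problem Statement}
\label{sec:prelim}
\paragraph{\textbf{The Constraint Manifold}}
Consider the driftless system
\[
\dot s=G(s)u_s,\qquad s\in\RR^S,\quad u_s\in\RR^U .
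\]
We call it \emph{velocity-controlled} if $G=I$. This is the model used in the planar and air hockey experiments of~\cite{liu2024}. The safe set is $\MC=\{s:k(s)\le0,\ l(s)=0\}$, with $K$ inequalities and $L$ equalities. ATACOM introduces slacks $\mu=-k(s)$ with dynamics $\dot\mu_i=\alpha(\mu_i)u_{\mu,i}$. Since $s$ determines $\mu$, we identify the constraint manifold with $\MC$. A command $w=(u_s,u_\mu)\in\RR^n$, $n=U+K$, is tangent to it if $J_uw=0$, where
\[
J_u=\begin{bmatrix}J_kG&\diag\alpha(\mu)\\ J_lG&0\end{bmatrix}.
\]
The following assumption is in force throughout.

\begin{assumption}
\label{as:main}
The maps $G,k,l,\alpha$ are smooth, $\alpha(0)=0$, $\beta:=\alpha'(0)>0$, and $\alpha(\mu)>0$ for $\mu>0$. The set $\MC$ is nonempty, compact and connected, and $J_u$ has full row rank on $\MC$.
\end{assumption}

Then $\MC$ is a manifold with corners, and its interior $N=\{k<0,\ l=0\}$ is connected. The spaces $E_s=\ker J_u(s)$ form a smooth vector bundle $E$ over $\MC$ of rank $d=U-L$. Let $P(s)$ be the orthogonal projector onto $E_s$, with columns $p_1,\dots,p_n$. A section $(u_s,u_\mu)$ of $E$ acts on functions as the vector field $Gu_s$. We write $|\cdot|$ for the Euclidean and operator norms, and $\|\cdot\|_\infty$ for their supremum over $N$.

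Under any command $w(t)\in E_{s(t)}$, the value of $l$ is constant and $|\dot\mu_i|\le C|w|\mu_i$. With locally bounded commands, a trajectory that starts in $N$ therefore stays in a compact subset of $N$ on each bounded time interval. This is the safety mechanism of~\cite{liu2024}. All controllers below issue such commands, so they are safe and their flows exist for all time.

Under velocity control $N$ has dimension $d$. Define
\[
\phi=(s,z):N\to\RR^n,\qquad z_i=\int_1^{\mu_i}\frac{d\mu}{\alpha(\mu)} .
\]
This is a proper embedding whose differential maps $T_sN$ onto $E_s$. Sections of $E$ over $N$ are thus the same as vector fields $W$, with components $W_r=W\phi_r$. The squared norm of the command that produces a velocity $\dot s$ is $\dot s\tp g\,\dot s$, where
\begin{equation}
\label{eq:g}
g=I+\sum_{i=1}^K\frac{\nabla k_i\nabla k_i\tp}{\alpha(\mu_i)^2}.
\end{equation}

\paragraph{\textbf{Volume}}
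Let $\nu$ be the normalized $(S-L)$-dimensional volume on $\MC$, and let $\dv$ denote divergence with respect to $\nu$. By Liouville's formula, the flow of a divergence-free field, time-dependent or not, preserves $\nu$. For a law with density $\rho$ relative to $\nu$, we write $\chi^2=\int(\rho-1)^2d\nu$. Its total variation distance from $\nu$ is at most $\frac12\sqrt{\chi^2}$.

\paragraph{\textbf{Problem Statement}}
The agent picks an action $u_j$ at time $jh$ and holds it for a time $h$, while the controller runs continuously. This is the switched-system model of~\cite{liu2024}. We write $s_j=s(jh)$.

\begin{definition}
A \emph{memoryless safe action space} with $m$ actions is a smooth map $Z:N\to\RR^{n\times m}$ with $ZZ\tp\preceq P$. It issues the command $w=Z(s)u$, which lies in $E_s$ and satisfies $|w|\le|u|$. It is
\begin{itemize}
\item \emph{$\varepsilon$-faithful} if $ZZ\tp\succeq(1-\varepsilon)^2P$,
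\item an \emph{$m$-frame} if $ZZ\tp=P$,
\item \emph{volume-preserving} if its columns are divergence-free.
\end{itemize}
\end{definition}

An ATACOM basis is a $d$-frame. It maps the unit ball of actions onto the unit ball of $E_s$. An $\varepsilon$-faithful action space covers that ball scaled by $1-\varepsilon$. We seek faithful action spaces with as few actions as possible, in which action noise distributes the state according to $\nu$.

\section{Methods}
\label{sec:methods}
\subsection{The Standard Basis Does Not Explore}
In this subsection the robot is velocity-controlled and $L=0$. The \emph{standard basis} of~\cite{liu2024} is the $d$-frame whose upper $d\times d$ block is closest to $I$ in Frobenius norm. By the polar decomposition, this block is the positive square root of the upper left block of $P$, which equals $g^{-1}$. The closed loop is therefore
\begin{equation}
\label{eq:std}
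\dot s=g(s)^{-1/2}u .
\end{equation}

\begin{theorem}
\label{th:box}
Let $\MC=[-1,1]^d$ be given by the constraints $\pm s_i-1\le0$, with $d\ge5$ and $\alpha(\mu)=\beta\mu$. Let $s_0$ have independent coordinates in $[-\frac12,\frac12]$. Let the actions be i.i.d.\ $\mathcal N(\bar u,I)$, independent of $s_0$, with any mean $\bar u$. Under~\eqref{eq:std} there is a set $A\subset\MC$ with
\[
\nu(A)\ge1-\eta,\qquad \Pr(s_j\in A\text{ for some }j\ge1)\le\eta ,
\]
where $\eta=Ch^{-2}e^{-cd}$ and $c,C>0$ depend only on $\beta$.
\end{theorem}

\begin{proof}
The matrix $g$ is diagonal. Apply to each coordinate the map $x:(-1,1)\to\RR$ with $x(0)=0$ and
\[
x'(r)=\big(1+\beta^{-2}(1-r)^{-2}+\beta^{-2}(1+r)^{-2}\big)^{1/2}.
\]
Then~\eqref{eq:std} becomes $\dot x=u$. Under $\nu$ the new coordinates are independent, with a density $q(x)$ bounded above and below by constant multiples of $e^{-\beta|x|}$. At step $j$ the coordinates of the robot are also independent. Each is the sum of a variable bounded by $x(\frac12)$ and an independent Gaussian of variance $v=jh^2$. Let $f$ be the density of one of them.

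Since $f\le(2\pi v)^{-1/2}$ and $\int\sqrt q<\infty$, there is $v_0=v_0(\beta)$ with $\int\sqrt{fq}\le\frac12(v_0/v)^{1/4}$. Suppose now that $v\le v_0$. Then $f$ has mass at most $Ce^{-cb^2}$ outside some interval of length $2b$, whereas $q$ has mass at least $ce^{-\beta b}$ outside every such interval. Fixing a large $b$ bounds their total variation distance below by some $c_1(\beta)>0$. Hence $\int\sqrt{fq}\le(1-c_1^2)^{1/2}$. In both cases
\[
\int\sqrt{fq}\le\theta\min\{1,(v_0/v)^{1/4}\},\qquad\theta=\theta(\beta)<1 .
\]

Let $F_j$ and $Q$ be the corresponding product densities on $\RR^d$. As $d\ge5$,
\[
\sum_{j\ge1}\int\sqrt{F_jQ}\le\theta^d\sum_{j\ge1}\min\Big\{1,\Big(\frac{v_0}{jh^2}\Big)^{5/4}\Big\}\le\frac{5v_0\theta^d}{h^2}.
\]
Take $A=\{F_j<Q\text{ for all }j\ge1\}$. Both $\int_{F_j\ge Q}Q$ and $\int_{F_j<Q}F_j$ are at most $\int\sqrt{F_jQ}$, so a union bound gives both claims.
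\end{proof}

On a curved boundary the failure is visible already in dimension two.

\begin{proposition}
\label{pr:ball}
Let $K=1$, $\nabla^2k\succ0$ and $d\ge2$. Let the actions be i.i.d., bounded and of mean zero, with support containing a neighborhood of $0$. Under~\eqref{eq:std}, from every $s_0\in N$, almost surely $\limsup_j j^{-1}\log\mu(s_j)<0$.
\end{proposition}

\begin{proof}
Along~\eqref{eq:std},
\[
\frac{d}{dt}\log\mu=-\frac{\alpha(\mu)}{\mu}\,\frac{\nabla k\cdot u}{(\alpha(\mu)^2+|\nabla k|^2)^{1/2}} .
\]
The right side and $g^{-1/2}$ both extend smoothly to $\MC$. So the increment $\Lambda(s,u)$ of $\log\mu$ over one step extends continuously to $s\in\MC$.

On the boundary, let $e$ be the outer unit normal and $\Pi=I-ee\tp$. There the right side equals $-\beta e\cdot u$, the motion is $\dot s=\Pi u$, and
\[
\frac{d}{dt}(e\cdot u)=\frac{(\Pi u)\tp\nabla^2k\,(\Pi u)}{|\nabla k|}\ge0 .
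\]
Hence $\Lambda(s,u)\le-\beta h\,e(s)\cdot u$, strictly unless $u$ is parallel to $e(s)$. It follows that $\mathbb E\Lambda(s,u)<0$ on the boundary. By compactness, $\mathbb E\Lambda\le-2c<0$ on some layer $\{\mu\le\mu^*\}$.

The increments are bounded. By Azuma's inequality there is $b$ such that, with probability at least $\frac12$, the martingale part of $\log\mu(s_j)$ stays below $b+cj$ for all $j$. On this event, $\mu(s_0)\le e^{-b}\mu^*$ implies $\mu(s_j)\le e^{-cj}\mu^*$ for all $j$, by induction.

It remains to reach that thinner layer. Fix a small $u^*\ne0$. On any set $\{\mu\ge\mu'\}$ with $\mu'>0$, all actions close to $u^*$ increase $u^*\cdot s$ at a uniform positive rate. They therefore leave this set in bounded time. Since $\log\mu$ changes at a bounded rate, a small $\mu'$ ensures $\mu\le e^{-b}\mu^*$ at the next decision time. So from every state the thinner layer is reached within a fixed number of steps, with probability bounded below. Each failed attempt ends in finite time, and by the strong Markov property some attempt succeeds almost surely.
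\end{proof}

If the safe set has a vertex, no basis that is continuous up to the boundary can repair this for all noise.

\begin{proposition}
\label{pr:vertex}
Suppose $d$ constraints are active at $s^*\in\MC$. Let $Z$ be $\varepsilon$-faithful for some $\varepsilon<1$ and extend continuously to $s^*$. There are arbitrarily small $\bar u$ such that, for any bounded i.i.d.\ actions of mean $\bar u$ and any $s_0$ close enough to $s^*$, we have $s_j\to s^*$ with probability at least $\frac12$.
\end{proposition}

\begin{proof}
The space $E_{s^*}$ is spanned by the coordinate vectors of the $d$ active slack inputs, and $Z(s^*)$ maps onto it. Choose $\bar u$ so that all these components of $Z(s^*)\bar u$ are negative. The active slacks are coordinates near $s^*$. While they are all small, each $\log\mu_i$ has bounded increments with conditional mean below a negative constant. Apply Azuma's inequality as above to these $d$ processes.
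\end{proof}

\subsection{Memoryless Volume-Preserving Action Spaces}
In this subsection the robot is velocity-controlled, and equality constraints are allowed. A volume-preserving action space cannot attract an open set to a point. By Proposition~\ref{pr:vertex}, we must therefore give up continuity at the boundary. We replace it by bounds on the rates of change that the robot experiences.

\begin{definition}
A smooth function on $N$ is \emph{regular} if it is bounded and each of its iterated derivatives along $p_1,\dots,p_n$ is bounded. A section or matrix field is regular if its entries are.
\end{definition}

In a regular action space, a held action produces an acceleration that is bounded on all of $N$. Regular functions form an algebra that contains the smooth functions on $\MC$. It is closed under composition with functions that are smooth near the closure of the range. It also contains $\sin\omega\phi_r$ and $\cos\omega\phi_r$, because $p_{r'}\phi_r=P_{rr'}$.

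Every section satisfies $W=\sum_rW_rp_r$. So if $V,W,f$ are regular, then so are $Wf$, the divergence $\dv W=\sum_r(p_rW_r+W_r\dv p_r)$, and the bracket $[V,W]$, whose components are $VW_r-WV_r$.

We start from a frame that ignores volume.

\begin{lemma}
\label{le:frame}
A regular $(d+1)$-frame always exists. A regular $d$-frame exists if and only if $N$ is parallelizable. This holds whenever $N\ne\MC$.
\end{lemma}

\begin{proof}
The rows of $J_u$ trivialize the orthogonal complement of $E$, so $E$ is stably trivial. A stably trivial bundle over a complex of dimension less than its rank is trivial~\cite[Lemma~3.5]{km}. Thus $E\oplus\RR$ is trivial over $\MC$. Projecting a smooth orthonormal basis of it to $E$ gives a $(d+1)$-frame.

If $N\ne\MC$, then $\MC$ is a connected manifold with nonempty boundary. It has the homotopy type of a complex of dimension at most $d-1$, so $E$ is trivial over $\MC$. If $N=\MC$, then $E$ is the tangent bundle of $N$. Frames that are smooth on $\MC$ are regular. Conversely, a $d$-frame parallelizes $N$.
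\end{proof}

The next lemma supplies divergence-free perturbations.

\begin{lemma}
\label{le:osc}
Let $V,W$ be regular sections and $1\le r\le n$. For each $\omega>0$ there is a regular divergence-free section $Y$ with
\[
\|Y-\cos(\omega\phi_r)(V_rW-W_rV)\|_\infty\le C/\omega ,
\]
where $C$ does not depend on $\omega$.
\end{lemma}

\begin{proof}
Put $D(V,W)=[V,W]+(\dv V)W-(\dv W)V$. The identity $\dv[V,W]=V\dv W-W\dv V$ shows that $\dv D(V,W)=0$. For a function $f$,
\[
D(V,fW)=(Vf)W-(Wf)V+fD(V,W).
\]
Take $Y=D(V,fW)$ with $f=\omega^{-1}\sin\omega\phi_r$.
\end{proof}

The key step shows that adding such perturbations can enlarge a frame by the same factor in every direction.

\begin{lemma}
\label{le:stage}
Let $m\ge3$ and $\kappa=(m-2)(d-1)/2$. There are $C,\delta_0>0$, depending only on $n$ and $m$, with the following property. For every regular $m$-frame $B$ and $0<\delta\le\delta_0$, there is a regular matrix field $Y$ whose columns are divergence-free sections of $E$, such that
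\[
\|(B+Y)(B+Y)\tp-(1+\kappa\delta)P\|_\infty\le C\delta^{3/2}.
\]
\end{lemma}

\begin{proof}
For $\xi\in\RR^m$ and a three-element set $T\subset\{1,\dots,m\}$, let $\Omega_T(\xi)$ be the skew matrix that acts as the cross product with $\xi_T$ on the coordinates in $T$, and as zero on the others. On those coordinates, $\Omega_T\tp\Omega_T=|\xi_T|^2I-\xi_T\xi_T\tp$. Each pair of indices lies in $m-2$ triples, so
\begin{equation}
\label{eq:triples}
\sum_T\Omega_T(\xi)\tp\Omega_T(\xi)=(m-2)\big(|\xi|^2I-\xi\xi\tp\big).
\end{equation}

Start from $X=B$ and perform one step for each pair $(r,T)$, in any order. In this step let $\xi$ be the $r$th row of the current $X$, and let $\Omega=\Omega_T(\xi)$. The nonzero columns of $X\Omega$ have the form $V_rW-W_rV$, where $V$ and $W$ are columns of $X$. The columns of $X\Omega^2$ are sums of regular multiples of these, and a multiplier can be absorbed into $V$. Put
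\[
M=I+\sqrt\delta\cos(\omega\phi_r)\,\Omega+\tfrac{\delta}{4}\cos(2\omega\phi_r)\,\Omega^2 .
\]
Apply Lemma~\ref{le:osc} at the frequencies $\omega$ and $2\omega$. For large $\omega$ it gives a regular $X'$ such that the columns of $X'-X$ are divergence-free sections and $\|X'-XM\|_\infty\le\delta^2$. The step replaces $X$ by $X'$.

The frequency depends on the derivatives of $X$. The remaining estimates are pointwise and algebraic, so their constants depend only on $n$ and $m$. While $|X|\le2$, a step changes $X$ by $O(\sqrt\delta)$. There are $n\binom m3$ steps and $|B|\le1$. For small $\delta$ we therefore have $|X|\le2$ and $X=B+O(\sqrt\delta)$ throughout.

Since $\Omega$ is skew and $\frac12\cos2\theta-\cos^2\theta=-\frac12$, we have $MM\tp=I+\frac\delta2\Omega\tp\Omega+O(\delta^2)$. Let $\xi_r$ be the $r$th row of $B$. The step $(r,T)$ then adds
\[
\tfrac\delta2\,B\,\Omega_T(\xi_r)\tp\Omega_T(\xi_r)B\tp+O(\delta^{3/2})
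\]
to $XX\tp$. Now $\sum_r|\xi_r|^2=\tr P=d$ and $\sum_r\xi_r\xi_r\tp=B\tp B$. By~\eqref{eq:triples}, the main terms sum to
\[
\tfrac\delta2(m-2)\,B\big(dI-B\tp B\big)B\tp=\kappa\delta P .
\]
Take $Y=X-B$ after the last step.
\end{proof}

\begin{theorem}
\label{th:main}
Consider a velocity-controlled robot under Assumption~\ref{as:main}, with $d\ge2$, and let $0<\varepsilon<1$.
\begin{enumerate}
\item[(i)] There is a regular, $\varepsilon$-faithful, volume-preserving safe action space with $d+1$ actions.
\item[(ii)] If $d\ge3$, there is one with $d$ actions if and only if $N$ is parallelizable. In particular, $d$ actions suffice whenever some inequality constraint is active somewhere on $\MC$. Fewer than $d$ never suffice.
\end{enumerate}
\end{theorem}

\begin{proof}
The columns of an $\varepsilon$-faithful action space span $E$, which proves the necessity statements. By Lemma~\ref{le:frame}, it remains to treat any $m\ge3$ for which a regular $m$-frame exists. Then $\kappa>0$. Define
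\[
\Delta=\inf\|B-Z\|_\infty ,
\]
where $B$ ranges over regular $m$-frames and $Z$ over regular matrix fields whose columns are divergence-free sections. Taking $Z=0$ shows $\Delta\le1$. We claim that $\Delta=0$.

Given such a pair $(B,Z)$, take $Y$ from Lemma~\ref{le:stage} and set
\[
X=\frac{B+Y}{\sqrt{1+\kappa\delta}},\qquad Z'=\frac{Z+Y}{\sqrt{1+\kappa\delta}} .
\]
The matrix $H=XX\tp+I-P$ equals $I+O(\delta^{3/2})$ and acts as the identity on $E^\perp$. So $B'=H^{-1/2}X$ is a regular $m$-frame with $\|B'-X\|_\infty\le C\delta^{3/2}$. The field $Z'$ is again divergence-free, and
\[
\|B'-Z'\|_\infty\le\frac{\|B-Z\|_\infty}{\sqrt{1+\kappa\delta}}+C\delta^{3/2},
\]
with $C$ independent of the pair. Taking the infimum gives
\[
\Delta\big(1-(1+\kappa\delta)^{-1/2}\big)\le C\delta^{3/2}.
\]
Dividing by $\delta$ and letting $\delta\to0$ proves the claim.

Choose a pair with $\|B-Z\|_\infty\le\varepsilon/2$. For $w\in E_s$, the norm $|Z\tp w|$ lies between $(1-\varepsilon/2)|w|$ and $(1+\varepsilon/2)|w|$. Hence $Z/(1+\varepsilon/2)$ has all the required properties.
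\end{proof}

\begin{remark}
The factor $\kappa$ vanishes for $d=1$ and for $m=2$, and both exceptions are real. On an interval, a nonzero divergence-free field has constant speed and reaches the boundary. On a convex planar safe set, two actions would give a nowhere vanishing area-preserving flow. By Poincar\'e recurrence it has a recurrent orbit. In the plane such an orbit is periodic and encloses a zero, a contradiction. A convex planar safe set therefore needs exactly three actions.
\end{remark}

\begin{example}
On the unit sphere in $\RR^3$, which is the obstruction named in~\cite{liu2024}, the rule $\dot s=s\times u$ is a volume-preserving $3$-frame. Theorem~\ref{th:main} shows that, up to $\varepsilon$, every constraint manifold of dimension at least two has such a rule with one spare action.
\end{example}

\subsection{Coverage Under Action Noise}
We now allow general $G$. The following controllability condition is automatic under velocity control.

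\begin{assumption}
\label{as:bracket}
The vector fields given by sections of $E$, together with their iterated brackets, span $T_sN$ at every $s\in N$.
\end{assumption}

\begin{theorem}
\label{th:cover}
Let $Z$ be volume-preserving and $\varepsilon$-faithful with $\varepsilon<1$.
\begin{enumerate}
\item[(i)] Let $u(\cdot)$ be any locally bounded measurable random signal independent of $s(0)$. If the law of $s(0)$ is at most $M\nu$, then so is the law of $s(t)$ for every $t$.
\item[(ii)] Let Assumption~\ref{as:bracket} hold, and let the actions be i.i.d.\ with support containing a neighborhood of $0$. For every $h>0$, every bounded measurable $f$ and almost every initial state, almost surely
\[
\frac1J\sum_{j<J}f(s_j)\longrightarrow\int f\,d\nu\qquad(J\to\infty).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), condition on the signal. The resulting flow preserves $\nu$.

For (ii), let $\Phi_u$ be the time-$h$ flow of the action $u$. The chain has stationary law $\nu$. By the random ergodic theorem~\cite{kakutani}, the averages converge almost surely to the orthogonal projection of $f$ onto
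\[
\mathcal I=\{F\in L^2(\nu):\mathbb E\,F\circ\Phi_u=F\},
\]
evaluated at $s_0$. Let $F\in\mathcal I$. Each $F\circ\Phi_u$ has the same norm as $F$, so strict convexity gives $F\circ\Phi_u=F$ for almost every action. The map $u\mapsto F\circ\Phi_u$ is continuous in $L^2$, so this holds for all small $u$. Hence every column of $Z$ annihilates $F$ in the sense of distributions. So do all sections of $E$ and their brackets. By Assumption~\ref{as:bracket}, $F$ is constant.
\end{proof}

Part (i) excludes the collapse of Proposition~\ref{pr:ball} for noise of any bias and any temporal correlation. The probability of being in a boundary layer never exceeds $M$ times its volume.

For convex constraints we also obtain a rate. It does not depend on the frequencies used to construct $Z$. The proof of the next lemma uses a weight-shifting argument from complex analysis~\cite{bc}.

\begin{lemma}
\label{le:poincare}
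Let $G=I$ and $L=0$, let each $k_i$ be convex, and let $\alpha(\mu)\ge\beta\mu$. Suppose $\MC$ lies in a ball of radius $R$. Then every bounded smooth $f$ on $N$ satisfies
\[
\operatorname{Var}_\nu f\le4\big(R^2+K/\beta^2\big)\int\nabla f\tp g^{-1}\nabla f\,d\nu .
\]
\end{lemma}

\begin{proof}
Center the ball at $0$. Put $\Psi=\frac12\beta^2|s|^2-\sum_i\log\mu_i$ and $\vartheta=\beta^2R^2+K$, and write $|v|_*^2=v\tp(\nabla^2\Psi)^{-1}v$. Convexity gives
\[
\nabla^2\Psi\succeq\beta^2I+\sum_i\nabla k_i\nabla k_i\tp/\mu_i^2\succeq\beta^2g .
\]
By the first inequality and Cauchy--Schwarz, $|\nabla\Psi|_*^2\le\vartheta$.

The Brascamp--Lieb inequality~\cite{bl} states that
\[
\int F^2e^{-V}\le\int\nabla F\tp(\nabla^2V)^{-1}\nabla F\,e^{-V}
\]
on a convex domain, if $\nabla^2V\succ0$ and the smooth function $F\in L^2(e^{-V})$ has $\int Fe^{-V}=0$. Apply it with $V=\Psi/\vartheta$ and $F=(f-c)e^{V/2}$, choosing $c$ to give mean zero. In $L^2(\nu)$ norms,
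\begin{align*}
\|f-c\|&\le\sqrt\vartheta\,\Big\|\,\big|\nabla f+\tfrac{f-c}{2\vartheta}\nabla\Psi\big|_*\Big\|\\
&\le\sqrt\vartheta\,\big\||\nabla f|_*\big\|+\tfrac12\|f-c\| .
\end{align*}
Rearrange and use $\nabla^2\Psi\succeq\beta^2g$.
\end{proof}

\begin{theorem}
\label{th:white}
In the setting of Lemma~\ref{le:poincare}, let $Z$ be regular, volume-preserving and $\varepsilon$-faithful. Drive it, in the Stratonovich sense, by
\[
u=a(t)+\pi(s)+\sigma\dot W ,
\]
where $W$ is a standard Brownian motion, $a$ is any deterministic piecewise constant signal, and $\pi:\RR^d\to\RR^m$ is a smooth $\ell$-Lipschitz policy. Suppose that the initial density is bounded and
\[
d\ell<\lambda:=\frac{\sigma^2(1-\varepsilon)^2}{4(R^2+K/\beta^2)} .
\]
Then $\chi^2(t)\le e^{-(\lambda-d\ell)t}\chi^2(0)+d\ell/(\lambda-d\ell)$.
\end{theorem}

\begin{proof}
By regularity, $\phi(s(t))$ has bounded It\^o coefficients on bounded time intervals, so the process stays in $N$. Let $Z_1,\dots,Z_m$ be the columns of $Z$, and let $V=Z(a+\pi)$. The state block of $Z$ has rank $d$ and norm at most one, so $|\dv V|=|\sum_bZ_b\pi_b|\le d\ell$. The density solves
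\[
\partial_t\rho=\frac{\sigma^2}2\sum_bZ_b^2\rho-V\rho-\rho\dv V .
\]
It is smooth in $s$ for $t>0$. The maximum principle, applied to the process killed outside compact subdomains, gives $\rho_t\le e^{d\ell t}\|\rho_0\|_\infty$.

Let $\zeta=\zeta_0(\phi/\varrho)$, where $\zeta_0$ is a smooth compactly supported function with values in $[0,1]$ that equals $1$ near $0$. Then $Z_b\zeta=O(1/\varrho)$. Integration by parts and Young's inequality give
\begin{align*}
\frac d{dt}\int\rho^2\zeta^2d\nu\le{}&-\sigma^2\Big(1-\frac1\varrho\Big)\int\zeta^2\sum_b(Z_b\rho)^2d\nu\\
&+d\ell\int\rho^2d\nu+O(1/\varrho).
\end{align*}
Faithfulness gives $\sum_b(Z_b\rho)^2\ge(1-\varepsilon)^2\nabla\rho\tp g^{-1}\nabla\rho$. Integrate over any time interval, let $\varrho\to\infty$ using Fatou's lemma, and apply Lemma~\ref{le:poincare}. We obtain the integrated form of $(\chi^2)'\le-\lambda\chi^2+d\ell(\chi^2+1)$. Gr\"onwall's inequality completes the proof.
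\end{proof}

\section{Practical Implementation}
\label{sec:practical}
Theorem~\ref{th:main} uses many nested oscillations. If the controller may remember its basis, a single formula suffices. In this section $G$ is general unless stated otherwise, and $d\ge2$.

\subsection{The Transported Basis}
Let the controller keep a matrix $B\in\RR^{n\times d}$ whose columns are an orthonormal basis of $E_s$, and include it in the agent's observation. Define
\[
\gamma=P\,(\dv p_1,\dots,\dv p_n)\tp\in E_s .
\]
Given an action $u$, the controller issues $w=Bu$ and updates
\begin{equation}
\label{eq:transport}
\dot B=\dot PB+\frac{\gamma w\tp-w\gamma\tp}{d-1}\,B .
\end{equation}
The first term equals $-J_u^\dagger\dot J_uB$. Since $P\dot PP=0$, it keeps the columns orthonormal and inside $E_s$. The second term rotates them within $E_s$. At each instant this is therefore ATACOM with a particular basis, and the velocity set is unchanged. No reference frame is used, so equality constraints create no topological difficulty.

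Let $\hat\nu$ be the law of $(s,B)$ when $s\sim\nu$ and $B$ is a uniformly random orthonormal basis of $E_s$.

\begin{theorem}
\label{th:transport}
Under~\eqref{eq:transport}, every action preserves $\hat\nu$. Both conclusions of Theorem~\ref{th:cover} hold, with $\hat\nu$ as the reference measure for the initial condition $(s(0),B(0))$ and with Assumption~\ref{as:bracket} for part~(ii).
\end{theorem}

\begin{proof}
Fix $s^*\in N$ and an orthonormal basis $b^*$ of $E_{s^*}$. Near $s^*$, the matrix $b=Pb^*(b^{*\top}Pb^*)^{-1/2}$ is an orthonormal basis of $E$, and it agrees with $Pb^*$ to first order. So at $s^*$ we have $\dot b=\dot Pb$, and the divergences of the columns of $b$ are the entries of $\hat\gamma=b\tp\gamma$.

Write $B=bQ$ with $Q\in O(d)$, and put $v=Qu$. In the coordinates $(s,Q)$, the measure $\hat\nu$ is $\nu$ times Haar measure. The command is $bv$, so the divergence in $s$ at $s^*$ is $\hat\gamma\cdot v$. Over $s^*$, equation~\eqref{eq:transport} reads
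\[
\dot Q=\sum_{i<i'}c_{ii'}R_{ii'},\qquad c_{ii'}=\frac{\hat\gamma_iv_{i'}-v_i\hat\gamma_{i'}}{d-1},
\]
where $R_{ii'}(Q)=(e_ie_{i'}\tp-e_{i'}e_i\tp)Q$. Each $R_{ii'}$ preserves Haar measure, and $R_{ii'}v_i=v_{i'}$, $R_{ii'}v_{i'}=-v_i$. The divergence in $Q$ is therefore
\[
-\frac1{d-1}\sum_{i<i'}(\hat\gamma_iv_i+\hat\gamma_{i'}v_{i'})=-\hat\gamma\cdot v .
\]
The two contributions cancel. This proves invariance, and part~(i) follows.

For part~(ii), argue as in Theorem~\ref{th:cover}. An invariant function $F\in L^2(\hat\nu)$ is annihilated by the closed-loop vector field of each constant action. These fields are linear in $u$. So $F$ is also annihilated by the field with feedback $u=B\tp W(s)$, for any smooth compactly supported section $W$.

The flow of that field moves $s$ along $W$ and moves $B$ by left multiplication with a matrix that does not depend on $B$. It commutes with the right action of $O(d)$, and so carries uniform bases to uniform bases. The average $\bar F(s)$ of $F(s,B)$ over $B$ is therefore invariant under the flow of every such $W$. By Assumption~\ref{as:bracket} it is constant. Hence any function of $s$ with mean zero is orthogonal to all invariant $F$, and its time averages tend to zero.
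\end{proof}

\begin{remark}
\label{re:gamma}
Let $G=I$ and $L=0$. The columns of $Pb^*$ have zero covariant derivative at $s^*$ for the metric $g$. Their divergences thus come only from the density $(\det g)^{-1/2}$ of Lebesgue measure relative to Riemannian volume. So $\gamma\cdot w$ is the derivative of $-\frac12\log\det g$ along $w$. For affine constraints and $\alpha(\mu)=\beta\mu$ this gives
\[
\gamma=\beta\sum_{r>S}P_{rr}\,p_r ,
\]
which requires only the projector that ATACOM already computes.
\end{remark}

\subsection{Polynomial Mixing in Polytopes}
The next bound holds for a positive hold time. It does not depend on the angles or the thickness of the safe set.

\begin{theorem}
\label{th:mix}
There is an absolute constant $c>0$ with the following property. Let $G=I$, $L=0$, $d\ge2$ and $\alpha(\mu)=\beta\mu$. Let $\MC$ be given by $K$ affine constraints and lie in a ball of radius $R$. Run~\eqref{eq:transport} from any initial basis, with i.i.d.\ actions $\mathcal N(0,I)$ independent of the initial condition, and with $h\le c/(\beta d^{3/2})$. Then the law of $s_j$ satisfies
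\[
\chi_j^2\le\exp\Big(-\frac{c\,jh^2}{R^2+K/\beta^2}\Big)\chi_0^2 .
\]
\end{theorem}

\begin{proof}
All constants in this proof are absolute.

\emph{The chain.} While an action is held, $w=Bu=\frac d{dt}\phi(s)$ obeys
\begin{equation}
\label{eq:iso}
P\dot w=\frac{|w|^2\gamma-(\gamma\cdot w)w}{d-1},
\end{equation}
which does not involve $B$. The initial value of $w$ is standard Gaussian in $E_s$, whatever $B$ is. So $(s_j)$ is a Markov chain, with kernel $\MT$, say. The flows of $u$ and $-u$ are inverse to each other and preserve $\hat\nu$. Hence $\MT$ is self-adjoint on $L^2(\nu)$.

\emph{One step is nearly Gaussian.} Fix $s^*\in N$ and use the coordinates $y=g(s^*)^{1/2}(s-s^*)$. Put
\[
a_i=\frac{g(s^*)^{-1/2}\nabla k_i}{\beta\mu_i(s^*)},\qquad \tau_i=\frac1{1-\beta a_i\cdot y}.
\]
Then $\sum_ia_ia_i\tp\preceq I$, and the metric becomes $\tilde g=I+\sum_i(\tau_i^2-1)a_ia_i\tp$. Multiply~\eqref{eq:iso} by the transposed Jacobian of $\phi$ in $y$. With Remark~\ref{re:gamma} this gives
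\begin{align*}
\tilde g\ddot y&=-\beta\sum_i\tau_i^3(a_i\cdot\dot y)^2a_i+\frac{(\dot y\tp\tilde g\dot y)\,q-(q\cdot\dot y)\,\tilde g\dot y}{d-1},\\
q&=-\beta\sum_i\tau_i^3\,(a_i\tp\tilde g^{-1}a_i)\,a_i .
\end{align*}

Allow $y$ and $\dot y$ to be complex, with $|y|\le1/(8\beta)$. Then $|\tau_i|\le8/7$ and $|\tilde g-I|\le1/3$. We also have
\[
\Big|\sum_i\theta_ia_i\Big|\le|\theta|,\quad \sum_i|a_i\cdot\dot y|^4\le|\dot y|^4,\quad \sum_i|a_i|^4\le d .
\]
Thus $|q|\le C\beta\sqrt d$, and $\ddot y$ is a holomorphic function of $(y,\dot y)$ with $|\ddot y|\le C\beta|\dot y|^2$.

Let $\Theta(v)$ be the value $y(1)$ for $y(0)=0$ and $\dot y(0)=v$. For $\beta|v|$ below a small constant, $\Theta$ is holomorphic and $|\Theta(v)-v|\le C\beta|v|^2$. On a ball of half that radius, Cauchy's estimate gives $|D\Theta(v)-I|\le C\beta|v|$.

The equation is quadratic in $\dot y$, so one step of the chain is $\Theta(v)$ with $v\sim\mathcal N(0,h^2I)$. The ball $|v|\le10h\sqrt d$ has probability at least $0.99$. On it $\Theta$ is injective, and
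\[
|\log\det D\Theta|+h^{-2}\big||\Theta(v)|^2-|v|^2\big|\le C\beta hd^{3/2}.
\]
For small $c$, the change of variables formula shows that $\MT(s^*,\cdot)$ is within total variation $0.1$ of $\mathcal N(s^*,h^2g(s^*)^{-1})$.

Now let $s'$ have coordinate $|y|\le h/10$. Then $|\tilde g(y)-I|\le C\beta h$. The Gaussians attached to $s'$ and $s^*$ have relative entropy at most $1/200+Cd\beta^2h^2\le1/50$. By Pinsker's inequality their distance is at most $0.1$. Consequently
\begin{equation}
\label{eq:overlap}
\|\MT(s^*,\cdot)-\MT(s',\cdot)\|_{\rm TV}\le\tfrac12 ,
\end{equation}
and the same holds for $\MT^2$.

\emph{Conductance.} For $s,s'\in N$, let $o,s,s',o'$ lie in this order on the chord of $\MC$ with endpoints $o,o'$. The cross-ratio distance is
\[
\operatorname{cr}(s,s')=\frac{|s-s'|\,|o-o'|}{|o-s|\,|s'-o'|}\ge\frac{|s-s'|}{\min\{|s-o|,|s-o'|\}} .
\]
It is at least $|s-s'|/(2R)$, and at least $|\nabla k_i\cdot(s'-s)|/\mu_i(s)$ for each $i$. By~\eqref{eq:g},
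\[
|g(s)^{1/2}(s'-s)|\le D\operatorname{cr}(s,s'),\qquad D^2=4R^2+K/\beta^2 .
\]
Lov\'asz's isoperimetric inequality~\cite{lovasz} states that each measurable partition $S_1,S_2,S_3$ of a convex body satisfies $\nu(S_3)\ge\operatorname{cr}(S_1,S_2)\,\nu(S_1)\nu(S_2)$.

Given $A$ with $\nu(A)\le\frac12$, set
\begin{align*}
S_1&=\{s\in A:\MT^2(s,A^c)<\tfrac14\},\\
S_2&=\{s\notin A:\MT^2(s,A)<\tfrac14\},
\end{align*}
and let $S_3$ be the rest. By reversibility, $\int_A\MT^2(s,A^c)\,d\nu\ge\nu(S_3)/8$. By~\eqref{eq:overlap}, $\operatorname{cr}(S_1,S_2)\ge h/(10D)$. If $\nu(S_1)<\nu(A)/2$ or $\nu(S_2)<\nu(A^c)/2$, then $\nu(S_3)\ge\nu(A)/2$. Otherwise the isoperimetric inequality gives $\nu(S_3)\ge h\nu(A)/(80D)$.

Since $h\le D$, the conductance of $\MT^2$ is at least $h/(640D)$. The spectral gap of a reversible chain is at least one eighth of its squared conductance~\cite{ls}. As $\MT^2$ is positive semidefinite, the squared norm of $\MT$ on mean-zero functions is at most $1-c'h^2/D^2$. Apply this $j$ times to $\rho_0-1$.
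\end{proof}

\begin{example}
\label{ex:gap}
Take the joint limits of Theorem~\ref{th:box} with fixed $\beta$, actions $\mathcal N(0,I)$, $h=c/(\beta d^{3/2})$, and $s_0$ uniform on $[-\frac12,\frac12]^d$. Pay a reward at each step $j\ge1$ with $s_j\in A$, where $A$ is the set from that theorem. For large $d$ it fills more than $99\%$ of the safe set.

With the standard basis, finding the reward takes exponentially many episodes in expectation, however long they are. With~\eqref{eq:transport}, we have $R^2=d$, $K=2d$ and $\chi_0^2\le2^d$. A single episode of $O(d^5)$ steps then finds it with probability at least $0.98$. The two controllers have the same constraints, slack dynamics, velocity set and noise.
\end{example}

\section{Extensions}
\label{sec:ext}
\subsection{Other Target Distributions}
The proofs of Theorems~\ref{th:main}, \ref{th:cover} and~\ref{th:transport} use only that $\nu$ has a smooth positive density on $\MC$. They remain valid for any such probability measure. A prior on where to explore can thus be built into the action space.

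\subsection{Acceleration Control}
A robot that controls $\ddot s$ can execute~\eqref{eq:transport} with $G=I$ if the action signal is Lipschitz, for example after a low-pass filter. Start from rest with $u(0)=0$. The required acceleration is the state block of $\dot Bu+B\dot u$. It is at most $C|u|^2+|\dot u|$, because $P$ and $\gamma$ are smooth on the compact set $\MC$. If the actuators can deliver this, then safety and the density bound of Theorem~\ref{th:cover}(i) carry over.

\section{Discussion and Conclusions}
\label{sec:disc}
\subsection{Limitations}
We assume an exact driftless model and a controller that runs continuously between decisions. We do not analyze numerical integration, and we report no experiments.

Theorem~\ref{th:main} is an existence result. We do not estimate its derivative bounds, which may be very large, and we do not know when $\varepsilon=0$ is attainable without memory. The transported basis avoids these drawbacks but enlarges the observation.

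Except in Theorem~\ref{th:white}, the actions are independent of the state. The results therefore describe undirected exploration, and not the later course of learning. Uniform coverage also does not make a target of very small volume easy to find.

\subsection{Conclusions}
Safety determines the subspace in which ATACOM acts and leaves the basis of that subspace free. We showed that this freedom can decide whether action noise covers the safe set or misses nearly all of it. For velocity control in dimension at least three, it can be used to make every action volume-preserving, with no memory, almost no loss of speed, and the fewest actions that topology allows. Keeping the basis as a controller state gives the same property in closed form, including under the equality constraints left open in~\cite{liu2024}.

\end{document}
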